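# Sharp Thresholds for John Ellipsoid Coresets with Joint Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The John ellipsoid of a symmetric polytope with $n$ constraints in $\mathbb R^d$ can be certified to within $1+\xi$ by weights on about $d/\xi$ of the constraints. Li, Liang, Shi, Song and Yu proposed computing $(1+\xi)$-approximate weights privately, when neighboring inputs differ by an inverse-polynomial perturbation of one row. We determine what accuracy survives when a row may change arbitrarily. Our privacy requirement is weak: the algorithm selects a subset of the rows, and no row may have much influence on which *other* rows are selected.

There are two sharp thresholds: $2$ for the certificate and $e^{1/e}$ for the normalized volume. At any fixed distance above them, $\widetilde O(d/\epsilon)$ rows suffice on polynomially conditioned inputs, for $\epsilon\le1$ and inverse-polynomial $\delta$. At any fixed distance below either one, $e^{\Omega(d)}$ rows are necessary on well-conditioned inputs with $n=e^{O(d)}$, for every constant $\epsilon$ and every small enough constant $\delta$. For the certificate, a constant fraction of all rows is then necessary whenever $C\log n\le d\le n/4$ and $\delta\le n^{-C}$, where $C$ depends on $\epsilon$ and the distance.

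## 1 Introduction

The John ellipsoid of a convex body is its inscribed ellipsoid of largest volume. It is a standard tool for rounding polytopes and for designing experiments [Tod16].

**Definition 1.1 (Symmetric polytope).** Let $A\in\mathbb R^{n\times d}$ have rank $d$ and rows $a_i^\top$. For $S\subseteq[n]$, put
$$P_S:=\{x\in\mathbb R^d:|\langle a_i,x\rangle|\le1\ \text{ for all } i\in S\},\qquad P:=P_{[n]}.$$

For weights $w\in\mathbb R^n_{\ge0}$, write $Q(w):=\sum_iw_ia_ia_i^\top$ and $h_i(w):=a_i^\top Q(w)^{-1}a_i$. Fast algorithms [CCLY19, SYYZ22] return a certificate: weights with $\|w\|_1=d$ and $\max_ih_i(w)\le1+\xi$. Such weights need only $O(d\log d+d/\xi)$ rows [KY05]. In experimental design, each row describes a person, and the supporting rows are the people invited to the study.

Li, Liang, Shi, Song and Yu [LLS+24] state a differentially private version of this guarantee, in which one row may move by $\epsilon_0\le1/\mathrm{poly}(n)$. They impose this restriction because replacing a row can change the polytope drastically. That is a clear obstacle to publishing the ellipsoid. It is less clearly an obstacle to choosing the rows, since a person with an unusual row can be invited without anyone else being told. This leads to the following question.

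> *How well can a privately selected set of constraints approximate the John ellipsoid when a row may change arbitrarily?*

We show that $1+\xi$ is out of reach for small sets, and we find the exact constants that replace it.

### 1.1 Our Contributions

**Definition 1.2 (Coreset ratios).** Let $E^*(\cdot)$ denote the John ellipsoid. For $S\subseteq[n]$, define
$$\alpha_{\rm cert}(S):=\min_{\substack{w\ge0,\ \|w\|_1=d\\ \operatorname{supp}w\subseteq S}}\ \max_{i\in[n]}h_i(w),\qquad \alpha_{\rm vol}(S):=\Big(\frac{\operatorname{vol}E^*(P_S)}{\operatorname{vol}E^*(P)}\Big)^{2/d}.$$
Both are infinite if the rows in $S$ do not span $\mathbb R^d$.

The first ratio is the approximation measure of [LLS+24], for weights supported on $S$. In statistical terms, the two ratios are the reciprocals of the best G-efficiency and D-efficiency of a design on $S$.

**Definition 1.3 (Joint differential privacy, after [KPRU14]).** An algorithm $\mathcal M$ that maps $A$ to a subset of $[n]$ is *$(\epsilon,\delta)$-JDP at radius $\epsilon_0\in(0,\infty]$* if the following holds. Whenever $A,A'$ differ only in row $j$ and $\|a_j-a_j'\|_2\le\epsilon_0$, every event $\mathcal E$ satisfies
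$$\Pr[\mathcal M(A)\setminus\{j\}\in\mathcal E]\le e^\epsilon\Pr[\mathcal M(A')\setminus\{j\}\in\mathcal E]+\delta.$$

A finite radius gives the neighbor relation of [LLS+24], and radius $\infty$ gives the standard one. The definition protects each person against all the others pooling their invitations. Whoever collects the selected rows is trusted, and may choose the weights using the whole input.

**Theorem 1.4 (Main results, informal version of Theorems 4.1–4.3).** *Fix a small $\xi>0$, and consider $(\epsilon,\delta)$-JDP algorithms at radius $\infty$.*

1. *Let $\epsilon$ be any constant and $\delta$ a small enough constant. Achieving $\alpha_{\rm cert}\le2-\xi$, or $\alpha_{\rm vol}\le e^{1/e}-\xi$, requires $e^{\Omega(d)}$ rows on well-conditioned inputs with $n=e^{O(d)}$.*
2. *Let $\epsilon$ be any constant. If $C\log n\le d\le n/4$ and $\delta\le n^{-C}$, where $C=C(\epsilon,\xi)$, then $\alpha_{\rm cert}\le2-\xi$ requires $\Omega(n)$ rows.*
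3. *Let $\epsilon\le1$ and $\delta=1/\mathrm{poly}(n)$. On polynomially conditioned inputs, one algorithm achieves both $\alpha_{\rm cert}\le2+\xi$ and $\alpha_{\rm vol}\le(1+\xi)e^{1/e}$ with $\widetilde O(d/\epsilon)$ rows.*

The contributions are as follows.

- **Exact thresholds.** With $\mathrm{poly}(d,\log n)$ rows, the optimal constants are $2$ and $e^{1/e}\approx1.445$. G- and D-optimality are equivalent without privacy [KW60], but privacy costs them different factors.
- **Lower bounds for small perturbations.** Both lower bounds extend to the neighbor relation of [LLS+24]. For fixed $\epsilon$ and $\xi$, the exponential bound persists down to radius $O(1/\sqrt d)$, provided that $\delta$ is at most a small multiple of $1/d$.
- **A matching algorithm.** For fixed $\xi$, its number of rows is optimal up to logarithmic factors, even among algorithms with any finite ratio.

**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 states the theorems and the algorithm. Sections 5, 6 and 7 give the lemmas behind the lower bounds, privacy and accuracy. Section 8 concludes. Complete proofs are in the appendix.

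## 2 Related Work

**Private John ellipsoids.** Apart from [LLS+24], the closest work is by Mahpud, Omer and Sheffet [MOS26]. They allow arbitrary row changes and publish an ellipsoid. In exchange, it may violate a fraction of the constraints, and their accuracy guarantee assumes a non-degeneracy condition. Our algorithm meets a weaker privacy requirement, but its guarantee covers every constraint. We use no theorem from either paper, and we know of no earlier lower bound for selecting John ellipsoid coresets privately.

**Coresets.** Small non-private coresets appear in [KY05, BMV23]. The private coresets of [FFKN09] are published synthetic point sets, which is a different model. Our hard instances borrow an idea from the lower bounds of Indyk, Mahabadi, Oveis Gharan and Rezaei for composable coresets [IMOR20]: long rows determine which of many short rows matter. In their model, the procedure that picks short rows never sees the long rows, and the loss per dimension is nearly linear in $d$. Here the algorithm sees every row, and the loss is a constant that we determine exactly.

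**Privacy tools and robust scatter estimation.** Deriving JDP from a private public signal is the billboard method of [HHR+14]. The privacy of Gaussian samples with a stable covariance underlies [BBDS12, AKT+23]. Lemma 5.2 adapts the max-information argument of [RRST16]. It tolerates some exposed coordinates, which lets us handle constant $\delta$. Our objective defines a regularized M-estimator of scatter [Mar76], related to Lewis weights [CP15], and we analyze it along matrix geodesics as in [Wie12].

## 3 Preliminary

### 3.1 Notations

Logarithms are natural. The letters $C$ and $c$ denote large and small positive absolute constants. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $B^+$ for the pseudoinverse, and $\Pi_V$ for the orthogonal projection onto $V$. For $B\in\mathbb R^{k\times d}$ with $k\le d$, its smallest singular value is $\sigma_k(B)$.

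Let $\mathcal A_\kappa$ be the set of $n\times d$ matrices with $\max_i\|a_i\|\le1$ and $\sigma_{\min}(A)\ge1/\kappa$. Privacy is required on all inputs, and accuracy only on $\mathcal A_\kappa$.

**Definition 3.1 (Accuracy).** An algorithm is *$(s,\alpha)$-accurate* for a given ratio if, for every $A\in\mathcal A_\kappa$, with probability at least $0.9$ its output has size at most $s$ and ratio at most $\alpha$.

### 3.2 Background on the John Ellipsoid

Call $w\ge0$ a *cover* if $Q(w)\succeq a_ia_i^\top$ for all $i$, or equivalently $\max_ih_i(w)\le1$. By scaling,
$$d\cdot\alpha_{\rm cert}(S)=\min\{\|w\|_1: w\text{ is a cover supported on }S\}.\tag{1}$$
By duality [Tod16], $E^*(P)=\{x:x^\top Q(w^*)x\le1\}$, where $w^*\geq 0$ maximizes $\det Q(w)$ subject to $\|w\|_1=d$. Hence
$$\alpha_{\rm vol}(S)^d=\frac{\det Q(w^*)}{\max\{\det Q(w):w\ge0,\ \|w\|_1=d,\ \operatorname{supp}w\subseteq S\}}.\tag{2}$$
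Both ratios are invariant under invertible linear changes of coordinates.

## 4 Main Results

**Theorem 4.1 (Exponential lower bound).** *Let $\xi\in(0,0.1]$, $\epsilon\ge0$, $\epsilon_0\in(0,1]$ and $\kappa\ge C\xi^{-3/2}$. Suppose*
$$d\ge\frac{C(1+\epsilon)}{\xi^5\epsilon_0^2},\qquad \delta\le c\,\xi^2\epsilon_0^2,\qquad n\ge(C/\xi)^{d/2}.$$
*Let $\mathcal M$ be $(\epsilon,\delta)$-JDP at radius $\epsilon_0$. If $\mathcal M$ is $(s,2-\xi)$-accurate for $\alpha_{\rm cert}$, or $(s,e^{1/e}-\xi)$-accurate for $\alpha_{\rm vol}$, then $s\ge\exp(c\,\xi^3d)$.*

**Theorem 4.2 (Linear lower bound).** *Let $\xi\in(0,0.1]$, $\epsilon\ge0$, $\epsilon_0\in(0,1]$ and $\kappa\ge C\xi^{-3/2}$. Suppose*
$$C\xi^{-3}\log n\le d\le n/4,\qquad \delta\le\frac{\epsilon_0}{20d}\,n^{-C\epsilon/(\epsilon_0\xi^3)}.$$
*If $\mathcal M$ is $(\epsilon,\delta)$-JDP at radius $\epsilon_0$ and $(s,2-\xi)$-accurate for $\alpha_{\rm cert}$, then*
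$$s\ge c\,\xi^2\exp\big(-C\epsilon/(\epsilon_0\xi^2)\big)\cdot n.$$

Taking $\epsilon_0=1$ covers every larger radius, including $\infty$.

We now describe the algorithm. Given a failure probability $\delta_0$, set
$$\eta=\frac{\xi}{10},\quad \lambda=\frac{\eta}{n\kappa^2},\quad \Lambda=\log\frac{40}{\lambda\delta\delta_0},\quad \beta=\frac\Lambda\eta,\quad \gamma=\frac1\Lambda,$$
$$q=\lceil64\beta^2\Lambda\rceil,\qquad K=\frac{160\Lambda\sqrt{q\Lambda}}{\epsilon}+\frac{20\Lambda}{\eta^2}.$$
Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(h)=\min\{h^{\beta-1},h^{\gamma-1}\}$. For $M\succ0$, put
$$F_A(M):=-\log\det M+\lambda\operatorname{tr}M+\frac1K\sum_i\varphi(a_i^\top Ma_i),$$
$$G_A(M):=M^{1/2}\Big(\lambda I+\frac1K\sum_i\varphi'(a_i^\top Ma_i)\,a_ia_i^\top\Big)M^{1/2}-I.$$
The large exponent $\beta$ concentrates the weight on nearly tight rows. The small exponent $\gamma$ limits the influence of any single row.

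> **Algorithm 1: Jointly private John ellipsoid coreset**
>
> 1. Project each row onto the unit ball, and set $M\leftarrow I$.
> 2. While $G:=G_A(M)$ has $\|G\|_F>1/K$, set $M\leftarrow M^{1/2}\exp\!\big(-\tfrac{G}{3\beta(1+\|G\|_F)}\big)M^{1/2}$.
> 3. Draw independent sketch vectors $g_1,\dots,g_q\sim\mathcal N(0,M)$.
> 4. For each $i$, set $\widetilde h_i\leftarrow\frac1q\sum_l\langle g_l,a_i\rangle^2$ and $p_i\leftarrow\min\{1,e\,\widetilde h_i^{\beta}\}$.
> 5. Put each $i$ in $S$ independently with probability $p_i$, and return $S$.

**Theorem 4.3 (Matching upper bound).** *Let $\epsilon\in(0,1]$, let $\xi,\delta,\delta_0\in(0,0.1]$, and let $\kappa\ge1$. Algorithm 1 is $(\epsilon,\delta)$-JDP at radius $\infty$. For every $A\in\mathcal A_\kappa$, with probability at least $1-\delta_0$,*
$$\alpha_{\rm cert}(S)\le2+\xi-\frac1d,\qquad \alpha_{\rm vol}(S)\le(1+\xi)e^{1/e},\qquad |S|=O\Big(\frac{d\Lambda^3}{\epsilon\xi}+\frac{d\Lambda}{\xi^2}\Big).$$
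*It uses $\mathrm{poly}(n,\Lambda,1/\xi,1/\epsilon)$ exact matrix operations, counting square roots and exponentials.*

Choosing $\xi\le1/d$ gives $\alpha_{\rm cert}\le2$ with $\mathrm{poly}(d,\Lambda,1/\epsilon)$ rows, so that threshold is attained.

**Proposition 4.4 (Size above the thresholds).** *Let $\epsilon\in(0,1]$, $\delta\le\epsilon$, $\kappa\ge1$ and $n\ge2d/\epsilon$. If an algorithm is $(\epsilon,\delta)$-JDP at radius $1$ and $(s,\alpha)$-accurate for either ratio with $\alpha<\infty$, then $s\ge0.06\,d/\epsilon$.*

**Remark 4.5 (Private weights give private coresets).** Suppose that $w$ is differentially private, with $\|w\|_1=d$ and $\max_ih_i(w)\le\alpha\le2$. Keep row $i$ with probability $\min\{1,C\xi^{-2}w_i\log2d\}$. This is post-processing. By Fact A.4, inverse-probability reweighting preserves $Q(w)$ and $\|w\|_1$ to within $1\pm\xi$ with probability $0.99$. The result has $O(\xi^{-2}d\log2d)$ rows and $\alpha_{\rm cert}\le\alpha+O(\xi)$. So our lower bounds also limit any extension of the weight guarantee in [LLS+24].

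## 5 Lower Bound Analysis

Both hard instances have $k=d-m$ *long* rows, forming a matrix $B$, and many *short* rows. Only the short rows constrain the subspace $V=\ker B$. Throughout, $0<\theta\le0.01$.

**Lemma 5.1 (Cost of the long rows).** *Suppose $\sigma_k(B)^2\ge8/\theta$ and all other rows have norm at most $2$. Then every cover of weight at most $2d$ puts weight at least $k-\theta d$ on the long rows.*

The next lemma limits how well the selected short rows can adapt to $B$.

**Lemma 5.2 (Few exposed coordinates).** *Let $Z=(Z_1,\dots,Z_T)$ have independent coordinates, and let $Z^{(u)}$ be $Z$ with coordinate $u$ resampled. Let $\mathcal Y$ be a randomized map with finite range such that, for all $u$ and all events $\mathcal E$,*
$$\Pr[(Z,\mathcal Y(Z))\in\mathcal E]\le e^\epsilon\Pr[(Z,\mathcal Y(Z^{(u)}))\in\mathcal E]+\delta'.$$
*Put $Y=\mathcal Y(Z)$. There is a random set $U\subseteq[T]$ with $\mathbb E|U|\le2\delta'T$ and the following property. Suppose that, for each value $y$ and each $U_0\subseteq[T]$, the event $\mathcal E_{y,U_0}$ depends only on $(Z_u)_{u\notin U_0}$ and has probability at most $p$. Then*
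$$\Pr[Z\in\mathcal E_{Y,U}]\le(4e^\epsilon)^Tp.$$

**Lemma 5.3 (Projections onto a random subspace).** *Let $d\ge\theta^{-2}$ and $\theta d\le m\le d/2$. Put $t=\lfloor\theta^2d\rfloor$ and $\rho=(1+20\theta)m/d$. Fix a set $y$ of at most $e^{\theta^3d}$ unit vectors, and let $V'$ be a uniformly random subspace of dimension $m+t$. Except with probability $e^{-2\theta^5d^2}$, every $m$-dimensional $V\subseteq V'$ has a subspace $V^\circ$ of dimension $m-t$ with*
$$\|\Pi_{V^\circ}a\|^2\le\rho\qquad\text{for all }a\in y.$$

*Proof sketch of Theorem 4.1.* Take the short rows to be a net of the sphere, and take $B$ Gaussian. The failure probability in Lemma 5.3 is small enough to absorb the factor in Lemma 5.2. So on almost all of $V$, the selected short rows have squared length at most about $m/d$. The full net has rows of squared length about $1$ in every direction of $V$.

Covering $V$ then costs about $d$, and the long rows cost about $d-m$. The certificate ratio is therefore about $2-m/d$, which tends to $2$ as $m/d\to0$. The volume ratio is about $(d/m)^{m/d}$, which equals $e^{1/e}$ at $m=d/e$. Appendix B gives the proof.

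## 6 Differential Privacy Analysis

**Lemma 6.1 (Curvature).** *Let $M\succ0$, let $H$ be symmetric, and put $G=G_A(M)$ and $f(t)=F_A(M^{1/2}e^{tH}M^{1/2})$. Then $f'$ is locally Lipschitz, $f'(0)=\operatorname{tr}(GH)$, and for almost every $t\ge0$,*
$$\gamma e^{-\beta t\|H\|}\operatorname{tr}(H^2(I+G))\le f''(t)\le\beta e^{\beta t\|H\|}\operatorname{tr}(H^2(I+G)).$$

**Lemma 6.2 (Stability).** *Step 2 of Algorithm 1 stops after $O(\beta K^2(n+d\Lambda))$ iterations. If two inputs differ in one row, their final matrices $M,M'$ satisfy*
$$\|\log(M^{-1/2}M'M^{-1/2})\|_F\le32\Lambda/K.$$

This bound has no polynomial dependence on $d$, and it is enough to make the sketch private.

**Lemma 6.3 (Privacy).** *The sketch $(g_1,\dots,g_q)$ is $(\epsilon,\delta)$-differentially private under replacement of a row. Algorithm 1 is $(\epsilon,\delta)$-JDP at radius $\infty$.*

## 7 Approximation Analysis

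We first show that the selected rows cover the *unselected* rows at cost close to $d$.

**Lemma 7.1 (Covering the remaining rows).** *Let $A\in\mathcal A_\kappa$. With probability at least $1-\delta_0$, we have $|S|\le16Kd$, and there is $u\ge0$ supported on $S$ such that*
$$\|u\|_1\le(1+\xi)d,\qquad Q(u)\succ0,\qquad Q(u)\succeq a_ia_i^\top\quad\text{for all }i\notin S.\tag{3}$$

Both constants then follow deterministically.

**Lemma 7.2 (Completion).** *If some $u\ge0$ supported on $S$ satisfies (3), then $\alpha_{\rm cert}(S)\le2+\xi-1/d$ and $\alpha_{\rm vol}(S)\le(1+\xi)e^{1/e}$.*

## 8 Conclusion

When rows may change arbitrarily, jointly private selection of few constraints has optimal certificate ratio $2$ and optimal volume ratio $e^{1/e}$. Two quantitative questions remain. We do not know whether the factor $\xi^3$ in the exponent of Theorem 4.1 is optimal. We also prove the linear lower bound only for the certificate, and leave its volume analogue open.

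# Appendix

**Roadmap.** Appendix A lists standard tools. Appendices B and C prove the lower bounds. Appendix D proves the lemmas of Section 6. Appendix E proves those of Section 7 and deduces Theorem 4.3.

## A Basic Tools

**Fact A.1 (Gaussian quadratic forms; see [BLM13, Section 2.4]).** For $z\sim\mathcal N(0,I)$, symmetric $\Upsilon$ and $x>0$,
$$\Pr\big[z^\top\Upsilon z>\operatorname{tr}\Upsilon+2\|\Upsilon\|_F\sqrt x+2\|\Upsilon\|x\big]\le e^{-x}.$$
Applying this to $-\Upsilon$ gives the lower tail.

**Fact A.2 (Gaussian matrices [DS01]).** A $k\times d$ standard Gaussian matrix with $k\le d$ has $\sigma_k\ge\sqrt d-\sqrt k-x$, except with probability $e^{-x^2/2}$. A standard Gaussian vector in $\mathbb R^d$ has norm at most $2\sqrt d$, except with probability $e^{-d/2}$.

**Fact A.3 (Matrix beta distribution [Mui82, Section 3.3]).** Let $O\in\mathbb R^{d\times t}$ have orthonormal columns. Let $V'$ be a uniformly random subspace of dimension $m'$, where $t\le\min\{m',d-m'\}$. Then $\det(O^\top\Pi_{V'}O)$ is distributed as a product of independent $\mathrm{Beta}(\frac{m'-i+1}2,\frac{d-m'}2)$ variables, $i=1,\dots,t$.

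**Fact A.4 (Matrix Bernstein [Tro12]).** Let $X_i$ be independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then
$$\Pr\Big[\big\|\sum_iX_i\big\|\ge x\Big]\le2d\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

**Fact A.5 (Group privacy).** Suppose $A'$ is reached from $A$ in $g$ neighbor steps that change only rows in $J$. Iterating Definition 1.3 shows that every event $\mathcal E$ determined by $S\setminus J$ satisfies $\Pr_A[\mathcal E]\le e^{g\epsilon}(\Pr_{A'}[\mathcal E]+g\delta)$.

## B Proof of the Exponential Lower Bound

### B.1 Proofs of the Lemmas

*Proof of Lemma 5.1.* Let $Q_{\rm sh}$ be the contribution of the short rows to $Q(w)$, so $\operatorname{tr}Q_{\rm sh}\le8d$. Let $x_j$ be column $j$ of $B^+$. It has inner product $1$ with the long row $b_j$, and $0$ with the other long rows. The cover condition gives
$$1\le x_j^\top Q(w)x_j=w_j+x_j^\top Q_{\rm sh}x_j.$$
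Sum over the $k$ long rows, and use $\sum_jx_j^\top Q_{\rm sh}x_j\le\|B^+\|^2\operatorname{tr}Q_{\rm sh}\le\theta d$. ∎

*Proof of Lemma 5.2.* Let $\mu$ be the law of $Z$, and put $p_u(y,z)=\Pr[Y=y\mid Z_{\le u}=z_{\le u}]$. Define $r_u=p_u/p_{u-1}$, with $r_u=1$ when $p_{u-1}=0$. Then $r_u$ depends only on $y$ and $z_{\le u}$, and it integrates to $1$ over $z_u$. Set
$$U=\{u:r_u(Y,Z)>2e^\epsilon\}.$$

With respect to $\mu$ times counting measure, $(Z_{\le u},\mathcal Y(Z))$ has density $p_u$, and $(Z_{\le u},\mathcal Y(Z^{(u)}))$ has density $p_{u-1}$. Let $\pi=\Pr[u\in U]$. Under the second law, the event $\{r_u>2e^\epsilon\}$ has probability at most $\pi/(2e^\epsilon)$. The hypothesis gives $\pi\le\pi/2+\delta'$, so $\mathbb E|U|\le2\delta'T$.

The pair $(Z,Y)$ has density $p_0(y)\prod_ur_u$. Therefore
$$\Pr[Y=y,\ U=U_0,\ Z\in\mathcal E_{y,U_0}]\le p_0(y)(2e^\epsilon)^T\int\mathbf 1_{\mathcal E_{y,U_0}}\prod_{u\in U_0}r_u\,\mathrm d\mu.$$
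Fix the coordinates outside $U_0$, and integrate those in $U_0$ from last to first. Each factor $r_u$ integrates to $1$, so the integral equals $\mu(\mathcal E_{y,U_0})\le p$. Now sum over $y$ and the $2^T$ sets $U_0$. ∎

*Proof of Lemma 5.3.* Note that $\theta^2d/2\le t\le\theta m$. Fix $a_1,\dots,a_t\in y$, and let $\Delta$ be the Gram determinant of $\Pi_{V'}a_1,\dots,\Pi_{V'}a_t$. A QR factorization and Hadamard's inequality give $\Delta\le\det(O^\top\Pi_{V'}O)$ for a fixed $O$ with orthonormal columns. By Fact A.3,
$$\mathbb E\Delta^t\le\prod_{i=1}^t\prod_{l=0}^{t-1}\frac{m+t-i+1+2l}{d-i+1+2l}\le\Big(\frac{m+3t}{d-t}\Big)^{t^2}\le\Big((1+4\theta)\frac md\Big)^{t^2}.$$
Since $(1+4\theta)/(1+20\theta)\le e^{-12\theta}$, Markov's inequality gives $\Pr[\Delta>\rho^t]\le e^{-12\theta t^2}$. There are at most $e^{\theta^3dt}\le e^{2\theta t^2}$ tuples. So every tuple has $\Delta\le\rho^t$, except with probability $e^{-10\theta t^2}\le e^{-2\theta^5d^2}$.

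Assume this holds, and let $V_0=V\subseteq V'$. As long as possible, choose $a_i\in y$ with $\|\Pi_{V_{i-1}}a_i\|^2>\rho$, and set $V_i=V_{i-1}\cap a_i^\perp$. Suppose this continues for $t$ steps. By Gram–Schmidt, the Gram determinant of the vectors $\Pi_Va_i$ is then
$$\prod_{i\le t}\|\Pi_{V_{i-1}}a_i\|^2>\rho^t.$$
But it is at most $\Delta$, because $\Pi_V\preceq\Pi_{V'}$. This is a contradiction, so the process stops at some $V_i$ with $i<t$. Any $(m-t)$-dimensional subspace of $V_i$ serves as $V^\circ$. ∎

### B.2 Proof of Theorem 4.1

Put $\theta=\xi/100$, and suppose that $s\le e^{\theta^3d}$. For suitable $C$ and $c$, the hypotheses give
$$\epsilon_0^2\ge\frac{5(1+\epsilon)}{\theta^5d},\qquad \delta':=\delta+e^{-d/2}\le\frac{\theta^2\epsilon_0^2}{120}.\tag{4}$$
For the second inequality we used $e^{-d/2}\le1/d\le\theta^2\epsilon_0^2/240$, which follows from the first.

Take $m=\lceil\theta d\rceil$ for the certificate and $m=\lceil d/e\rceil$ for the volume. Let $k=d-m$, and let $t,\rho$ be as in Lemma 5.3.

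**The instance.** The short rows form a $\sqrt\theta$-net $X$ of the unit sphere, with $|X|\le(3/\sqrt\theta)^d$. Thus
$$\max_{a\in X}\langle a,x\rangle^2\ge(1-\theta)\|x\|^2\qquad\text{for all }x.\tag{5}$$
Let $R^2=128/\theta^3$ and $N=\lceil2/\epsilon_0^2\rceil\le3/\epsilon_0^2$. Draw independent $z_{jl}\sim\mathcal N(0,I/(4dN))$ for $j\in[k]$ and $l\in[N]$. The long rows are
$$b_j=2R\sum_lz_{jl}\sim\mathcal N(0,R^2I/d).$$
The input consists of all these rows divided by $2R$, padded with zero rows. We compute the two ratios before this rescaling.

We have $\sqrt d-\sqrt k\ge\theta\sqrt d/2$. By Fact A.2, except with probability $e^{-\theta^2d/32}+de^{-d/2}\le0.1$,
$$\sigma_k(B)^2\ge(R\theta/4)^2=8/\theta,\qquad \max_j\|b_j\|\le2R.\tag{6}$$
By (5) and (6), the input then lies in $\mathcal A_{3R}\subseteq\mathcal A_\kappa$.

**Applying privacy.** Let $Y\subseteq X$ be the set of selected short rows. Resampling one $z_{jl}$ moves one long input row by a $\mathcal N(0,I/(2dN))$ vector. This vector has norm at most $\sqrt{2/N}\le\epsilon_0$, except with probability $e^{-d/2}$. So Lemma 5.2 applies to $Y$ and the $T=kN$ increments. By (4), $\mathbb E|U|\le6\delta'd/\epsilon_0^2\le t/10$. Hence $|U|\le t$, except with probability $0.1$.

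For each $U_0$ of size at most $t$, fix a set of $t$ long rows that includes every row with an increment in $U_0$. Let $V'$ be the kernel of the other long rows. It is a uniformly random subspace of dimension $m+t$, it depends only on increments outside $U_0$, and it contains $V=\ker B$.

Let $\mathcal E_{y,U_0}$ be the exceptional event of Lemma 5.3 for $y$ and $V'$. Take it to be empty if $|y|>s$ or $|U_0|>t$. By Lemma 5.2 and (4),
$$\Pr[Z\in\mathcal E_{Y,U}]\le(4e^\epsilon)^{dN}e^{-2\theta^5d^2}\le e^{-\theta^5d^2}\le0.1.$$
So with positive probability (6) holds, the output is accurate, and some $V^\circ\subseteq V$ of dimension $m-t$ satisfies
$$\|\Pi_{V^\circ}a\|^2\le\rho\qquad\text{for all }a\in Y.\tag{7}$$
We show that (6) and (7) contradict accuracy.

**The certificate.** Let $w$ be a cover supported on $S$ with $\|w\|_1\le2d$, and let $W$ be its weight on the short rows. By (5), $Q(w)\succeq(1-\theta)I$. The long rows vanish on $V^\circ$, so (7) gives
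$$(1-\theta)(m-t)\le\operatorname{tr}(\Pi_{V^\circ}Q(w))\le W\rho.$$
Thus $W\ge(1-\theta)^2d/(1+20\theta)\ge(1-22\theta)d$. By Lemma 5.1, the long rows carry weight at least $(1-3\theta)d$. By (1), $\alpha_{\rm cert}(S)\ge2-25\theta>2-\xi$.

**The volume.** For $\Gamma\succ0$, the ellipsoid $\{\Gamma^{1/2}x:\|x\|\le1\}$ satisfies constraint $a$ exactly when $a^\top\Gamma a\le1$. Take
$$\Gamma=B^+(B^+)^\top+\frac{1-2\theta}{\rho}\,\Pi_{V^\circ}+\theta\,(\Pi_V-\Pi_{V^\circ}).$$
Every long row has $b_j^\top\Gamma b_j=1$. By (6) and (7), every $a\in Y$ has $a^\top\Gamma a\le\theta+(1-2\theta)+\theta=1$. So this ellipsoid lies in $P_S$, and
$$\det\Gamma=\det(BB^\top)^{-1}\Big(\frac{1-2\theta}\rho\Big)^{m-t}\theta^t.$$

Let $\Gamma^*$ describe $E^*(P)$ in the same way. Applying (5) to its top eigenvector gives $\|\Gamma^*\|\le(1-\theta)^{-1}$. Let $\widehat B$ be $B$ with an orthonormal basis of $V$ appended as rows. By Hadamard's inequality,
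$$\det\Gamma^*\cdot\det(BB^\top)=\det(\widehat B\,\Gamma^*\widehat B^\top)\le(1-\theta)^{-m}.$$
Consequently,
$$\begin{aligned}d\log\alpha_{\rm vol}(S)&\ge m\log(1-\theta)+(m-t)\log\frac{1-2\theta}\rho+t\log\theta\\&\ge m\log\frac dm-25\theta m-t\Big(1+\log\frac1\theta\Big)\\&\ge d\Big(\frac1e-15\theta\Big).\end{aligned}$$
The second step uses the definition of $\rho$ and $\log(d/m)\le1$. The third uses $m\log(d/m)\ge d/e-1$, $m\le d/2$ and $t\le\theta^2d$. Hence $\alpha_{\rm vol}(S)\ge e^{1/e}(1-15\theta)>e^{1/e}-\xi$. ∎

## C Proofs of the Remaining Lower Bounds

### C.1 Proof of Theorem 4.2

Put
$$\theta=\xi/100,\qquad D_0=\lceil3\theta^{-3}\log n\rceil,\qquad \nu=\lfloor n/d\rfloor-1\ge n/(2d),\qquad g=\lceil1/\epsilon_0\rceil\le2/\epsilon_0.$$
Split $\mathbb R^d$ into orthogonal blocks with dimensions in $[D_0,2D_0]$.

**The instance.** In a block of dimension $D$, draw $\nu D$ independent short rows $x_l\sim\mathcal N(0,I_D/D)$. Choose a uniformly random set $I$ of $m=\lfloor\theta D\rfloor\ge\theta D/2$ of them, and let $V$ be their span. The long rows are $R=\sqrt{8/\theta}$ times an orthonormal basis of $V^\perp$ within the block.

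The blocks are independent. The input consists of all these rows divided by $R$, padded with zero rows. Again we compute the ratio before rescaling.

Let $(y_i)_{i\in I}$ be the basis of $V$ dual to $(x_i)_{i\in I}$, and put $\Upsilon=\sum_{i\in I}y_iy_i^\top$. We claim that, except with probability $3/n^2$, every block has the following properties.

1. All short rows have norm at most $2$.
2. The matrix with rows $(x_i)_{i\in I}$ has $\sigma_m\ge1/2$. Hence $\|\Upsilon\|\le4$.
3. $\|y_i\|^2\le1/(1-2\theta)$ for all $i\in I$.
4. $x_l^\top\Upsilon x_l\le(1+14\theta)m/D$ for all $l\notin I$.

Properties 1 and 2 follow from Fact A.2. For property 3, note that $\|y_i\|^{-2}$ is the squared distance from $x_i$ to the span of the other rows of $I$. It has law $\chi^2_{D-m+1}/D$, and we apply Fact A.1 with $x=\theta^3D$. For property 4, condition on rows in $I$ that satisfy properties 2 and 3. With the same $x\le2\theta^2m$, Fact A.1 gives
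$$D\,x_l^\top\Upsilon x_l\le\frac m{1-2\theta}+8\sqrt{mx}+8x\le(1+14\theta)m.$$
There are at most $3n$ events, and each fails with probability at most $e^{-\theta^3D}\le n^{-3}$. This proves the claim. Properties 1 and 2 put the input in $\mathcal A_{2R}\subseteq\mathcal A_\kappa$.

**Missing the planted rows is expensive.** Suppose that a block has these properties and that $|S\cap I|<\theta m$. Let $w$ be a cover of the block, supported on $S$, with weight $W$ on the short rows. For $i\in I\setminus S$, the vector $y_i$ is orthogonal to the long rows and to the selected rows of $I$. Hence
$$1=\langle x_i,y_i\rangle^2\le\sum_{l\notin I}w_l\langle x_l,y_i\rangle^2.$$
Summing over these $i$ gives $(1-\theta)m\le W(1+14\theta)m/D$, so $W\ge(1-15\theta)D$. Together with Lemma 5.1, this yields
$$\|w\|_1\ge(2-17\theta)D\ge(2-\xi/2)D.\tag{8}$$

**Applying privacy.** Put $f=\theta\exp(-2-2g\epsilon/\theta^2)$. Call a block *sparse* if at most an $f$ fraction of its short rows is selected. Let $\mathcal E$ be the event that a given block is sparse and $|S\cap I|\ge t$, where $t=\lceil\theta m\rceil\ge\theta^2D/2$.

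If the long rows of this block are replaced by zeros, the input is independent of $I$. In that experiment,
$$\Pr[\mathcal E]\le\binom mtf^t\le(ef/\theta)^t\le e^{-\theta^2D/2-g\epsilon D}.$$
The replacement takes at most $gD$ neighbor steps. Apply Fact A.5 for each fixed instance, and average. On the true input this gives
$$\Pr[\mathcal E]\le e^{-\theta^2D/2}+gDe^{g\epsilon D}\delta.$$
Summed over the blocks, this is at most $n^{-2}+gd\,e^{2g\epsilon D_0}\delta\le n^{-2}+0.1$.

**Combining the blocks.** With positive probability, all blocks have properties 1–4, no event $\mathcal E$ occurs, and the output is accurate. Then (8) holds in every sparse block. In every other block a cover has weight at least $D$, because $\sum_iw_ih_i(w)=D$ there.

Let $\phi d$ be the total dimension of the non-sparse blocks. By (1),
$$2-\xi\ge\phi+(2-\xi/2)(1-\phi)\ge2-\xi/2-\phi.$$
So $\phi\ge\xi/2$, and $s\ge f\nu\phi d\ge f\xi n/4$. This is the claimed bound. ∎

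### C.2 Proof of Proposition 4.4

Let $g=\lfloor1/(10\epsilon)\rfloor+1$. Take $g$ copies of each standard basis vector, padded with zero rows. Fix a nonzero row $i$. If its $g-1$ other copies are replaced by zeros, the input remains in $\mathcal A_1$, and $i$ must be selected with probability at least $0.9$.

By Fact A.5, on the original input $i$ is selected with probability at least $0.9e^{-0.1}-0.1>0.7$. The expected number of selected nonzero rows is thus at least $0.7gd$. By accuracy it is at most $s+0.1gd$. Hence $s\ge0.6gd\ge0.06\,d/\epsilon$. ∎

## D Privacy Proofs

*Proof of Lemma 6.1.* Ignore zero rows. Put $v_i=M^{1/2}a_i$ and $x_i(t)=v_i^\top e^{tH}v_i$. Direct differentiation gives the formula for $f'(0)$. Since $\varphi'$ is locally Lipschitz, so is $f'$. For almost every $t$,
$$\frac{\mathrm d^2}{\mathrm dt^2}\varphi(x_i)=\varphi'(x_i)\Big(x_i''+(\zeta-1)\frac{(x_i')^2}{x_i}\Big)\qquad\text{for some }\zeta\in\{\gamma,\beta\}.$$
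By Cauchy–Schwarz, $(x_i')^2\le x_ix_i''$. So the bracket lies between $\gamma x_i''$ and $\beta x_i''$.

Between times $0$ and $t$, both $x_i$ and $x_i''=v_i^\top H^2e^{tH}v_i$ change by a factor of at most $e^{t\|H\|}$ in either direction. Hence $\varphi'(x_i)$ changes by a factor of at most $e^{(\beta-1)t\|H\|}$.

The log-determinant term is linear in $t$. The trace term has second derivative $\lambda\operatorname{tr}(MH^2e^{tH})$, which changes by a factor of at most $e^{t\|H\|}$. The lemma now follows from $\gamma\le1\le\beta$ and the identity
$$\lambda\operatorname{tr}(MH^2)+\frac1K\sum_i\varphi'(x_i(0))\,x_i''(0)=\operatorname{tr}(H^2(I+G)).\qquad∎$$

*Proof of Lemma 6.2.* **Termination.** Let $g=\|G\|_F>1/K$ and $H=-G/(3\beta(1+g))$. On $[0,1]$, Lemma 6.1 gives $f''\le1.4\,\beta(1+g)\|H\|_F^2$. So one iteration decreases $F_A$ by at least
$$\frac{g^2}{\beta(1+g)}\Big(\frac13-\frac{0.7}9\Big)\ge\frac1{8\beta K^2}.$$
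Since $F_A(I)\le d+n$ and $F_A\ge d\log\lambda\ge-d\Lambda$, the iteration bound follows.

**Stability.** Let $H=\log(M^{-1/2}M'M^{-1/2})$ and $r=\|H\|_F$, and assume $r>0$. Let $f$ be as in Lemma 6.1. The stopping rule gives $f'(0)\ge-r/K$ and $I+G_A(M)\succeq I/2$.

The stopping rule for $A'$ gives $\lambda M'\preceq2I$. So every $a$ in the unit ball has $h:=a^\top M'a\le e^\Lambda$, and $h\varphi'(h)\le h^\gamma\le e$. Thus $G_A(M')-G_{A'}(M')$ is a difference of two matrices of rank at most one, each of norm at most $e/K$. It follows that $\|G_A(M')\|_F\le(1+2e)/K$.

The matrix $O=(M')^{-1/2}M^{1/2}e^{H/2}$ is orthogonal, and
$$f'(1)=\operatorname{tr}\big(G_A(M')\,OHO^\top\big)\le(1+2e)r/K.$$
Combining these bounds with Lemma 6.1,
$$\frac{8r}K\ge f'(1)-f'(0)\ge\frac{\gamma r^2}2\int_0^1e^{-\beta rt}\,\mathrm dt=\frac{\gamma r}{2\beta}\big(1-e^{-\beta r}\big).$$
So $1-e^{-\beta r}\le16\beta\Lambda/K\le1/2$. Since $-\log(1-y)\le2y$ on $[0,1/2]$, we get $r\le32\Lambda/K$. ∎

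*Proof of Lemma 6.3.* Let $H$ and $r$ be as above, and let $\mu_1,\dots,\mu_d$ be the eigenvalues of $H$. The choice of $K$ gives $r\le\epsilon/(5\sqrt{q\Lambda})$. Under input $A$, the log-likelihood ratio of the sketch is distributed as
$$\frac12\sum_{l=1}^q\sum_{i=1}^d\big(\mu_i+(e^{-\mu_i}-1)z_{li}^2\big),$$
where the $z_{li}$ are independent standard Gaussians. Its mean is at most $qr^2/2$, and $|e^{-\mu_i}-1|/2\le|\mu_i|$. By Fact A.1, except with probability $e^{-\Lambda}\le\delta$, it is at most
$$qr^2/2+2r\sqrt{q\Lambda}+2r\Lambda\le\epsilon.$$
So the sketch is $(\epsilon,\delta)$-differentially private. The set $S\setminus\{j\}$ is computed from the sketch, the rows other than $j$, and independent coins. Joint privacy follows by post-processing. ∎

## E Approximation Proofs

*Proof of Lemma 7.1.* Ignore zero rows, which are never selected. For the final matrix $M$, write
$$h_i=a_i^\top Ma_i,\qquad v_i=M^{1/2}a_i,\qquad w_i=\varphi'(h_i)/K,\qquad G=G_A(M).$$
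Then $\lambda M+\sum_iw_iv_iv_i^\top=I+G$. Also $\min\{1,h_i^\beta\}\le Kw_ih_i$, with equality when $h_i\le1$.

**Sketching.** The ratio $\widetilde h_i/h_i$ has law $\chi^2_q/q$. By Fact A.1, all these ratios lie in $[e^{-1/\beta},e^{1/\beta}]$, except with probability $2ne^{-\Lambda}$. Condition on such a sketch. Then
$$\min\{1,h_i^\beta\}\le p_i\le e^2\min\{1,h_i^\beta\}.$$
In particular, every $i\notin S$ has $h_i<1$, and hence $a_ia_i^\top\preceq M^{-1}$.

**Sampling.** We need three events.

- We have $\sum_ip_i\le e^2K\operatorname{tr}(I+G)\le8Kd$. By a Chernoff bound, $|S|\le16Kd$, except with probability $e^{-\Lambda}$.
- A row with $h_i<e^{-\eta}$ has $p_i\le e^{2-\Lambda}$. So no such row is selected, except with probability $8ne^{-\Lambda}$.
- Put $\widehat w_i=w_i\mathbf 1_{i\in S}/p_i$ and $X_i=(\widehat w_i-w_i)v_iv_i^\top$. If $p_i=1$, then $X_i=0$. Otherwise $w_ih_i/p_i\le1/K$. Fact A.4 with $b=1/K$ and $v=2/K$ gives $\|\sum_iX_i\|\le\eta/2$, except with probability $2de^{-\Lambda}$.

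The total failure probability is at most $13ne^{-\Lambda}\le\delta_0$. Since $\|G\|\le\eta/2$, we obtain
$$(1-\eta)M^{-1}\preceq\lambda I+Q(\widehat w)\preceq(1+\eta)M^{-1}.\tag{9}$$
Multiplying by $M$ and taking traces gives $\sum_i\widehat w_ih_i\le(1+\eta)d$. All selected rows have $h_i\ge e^{-\eta}$, so $\|\widehat w\|_1\le e^\eta(1+\eta)d$.

**Removing the regularizer.** Because $A\in\mathcal A_\kappa$,
$$\lambda I\preceq\frac\eta nA^\top A\preceq\frac\eta nQ(\mathbf 1_S)+\eta M^{-1}.$$
Put $u=(\widehat w+\frac\eta n\mathbf 1_S)/(1-2\eta)$. By (9), $Q(u)\succeq M^{-1}$. Finally,
$$\|u\|_1\le\frac{e^\eta(1+\eta)+\eta}{1-2\eta}\,d\le(1+10\eta)d=(1+\xi)d.\qquad∎$$

*Proof of Lemma 7.2.* Change coordinates so that $Q(u)=I$. Every row outside $S$ then has norm at most $1$.

**The certificate.** Maximize
$$\log\det(tI+Q(v))-t-\|v\|_1$$
over $t\in[0,1]$ and $v\ge0$ supported on $S$. Let $Q=tI+Q(v)$ at a maximizer, and let $\tau=\operatorname{tr}Q^{-1}$. The optimality conditions are:

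- $a_i^\top Q^{-1}a_i\le1$ for $i\in S$, with equality if $v_i>0$;
- $\tau\le1$ if $t<1$, and $\tau\ge1$ if $t>0$.

Either $t=1$ or $\tau\le1$, and in both cases $Q\succeq I$. So $tu+v$ is a cover. Moreover, $d=\operatorname{tr}(Q^{-1}Q)=t\tau+\|v\|_1\ge t+\|v\|_1$. The cover therefore has weight at most
$$t(1+\xi)d+d-t\le(2+\xi)d-1.$$
Now apply (1).

**The volume.** Write $Q(w^*)=H+L$, where $H$ comes from the rows in $S$ and $L$ from the others. Let $\omega d$ be the weight of $w^*$ outside $S$, so that $\operatorname{tr}L\le\omega d$. If $\omega=0$, then $\alpha_{\rm vol}(S)=1$. Otherwise, let $\Delta$ be the positive part of $L-\omega I$. Then
$$\frac{\det(H+L)}{\det(H+\omega I)}\le\det\big(I+\Delta^{1/2}(H+\omega I)^{-1}\Delta^{1/2}\big)\le\det(I+\Delta/\omega).$$
Let $\ell_1,\dots,\ell_d$ be the eigenvalues of $L$. Since $\log x\le x/e$,
$$\log\det(I+\Delta/\omega)=\sum_i\log\max\{1,\ell_i/\omega\}\le\frac{\operatorname{tr}L}{e\omega}\le\frac de.$$
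The matrix $H+\omega I$ equals $Q(w^*|_S+\omega u)$. These weights are supported on $S$ and sum to at most $(1+\xi)d$. Normalizing them and applying (2) gives $\alpha_{\rm vol}(S)\le(1+\xi)e^{1/e}$. ∎

*Proof of Theorem 4.3.* Lemma 6.3 gives privacy, and Lemma 6.2 gives the operation count. Lemmas 7.1 and 7.2 give the two ratios. They also give the size bound, since $K=O(\Lambda^3/(\epsilon\xi)+\Lambda/\xi^2)$. ∎
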